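\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{pro}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\ID}{id}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\GKer}{GKer}
\DeclareMathOperator{\Red}{Red}
\DeclareMathOperator{\CG}{CG}
\DeclareMathOperator{\SO}{SO}

\title{A Short Proof of the Wigner-Eckart Theorem\\ for Steerable Convolution Kernels}
\author{Claude}
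\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The kernels of group equivariant convolutional networks obey a linear symmetry constraint known as $G$-steerability.
Lang and Weiler solved this constraint for every compact group and every homogeneous space, over both $\R$ and $\C$.
Their Wigner-Eckart theorem parameterizes the solutions by endomorphisms, Clebsch-Gordan coefficients and harmonics, and its proof goes through operators on $L^2$, limits of approximate Dirac deltas and the Peter-Weyl theorem.
We prove the full theorem by writing down the inverse of the parameterization, which is a single average.
The verification takes two short matrix computations and Schur's lemma.
Even the harmonics require no Peter-Weyl theorem, since they can be selected from finite-dimensional spaces.
\end{abstract}

\section{Introduction}\label{sec:intro}

Symmetry leaves a linear operator little freedom.
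In quantum mechanics, the Wigner-Eckart theorem says that the matrix elements of a spherical tensor operator between two multiplets are fixed multiples of one number, the \emph{reduced matrix element}.
Given the operator, one finds this number by contracting with Clebsch-Gordan coefficients.

Equivariant deep learning has a counterpart of this result.
Its linear layers are convolutions with \emph{$G$-steerable kernels}, which are matrix-valued functions subject to a symmetry constraint \citep{weiler3d,cohen}.
\citet[Theorem~4.1]{LW} showed that, on a homogeneous space $X$ of a compact group $G$, each such kernel is assembled in exactly one way from harmonics, Clebsch-Gordan coefficients and endomorphisms.
The endomorphisms take the place of the reduced matrix elements.

The original proof first converts kernels into operators on $L^2(X)$, so that the argument from physics can be applied.
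Later treatments also start from a harmonic expansion of arbitrary square-integrable functions \citep{cesa,veefkind}.
Yet a steerable kernel is determined by one of its values, so the space to be described is finite-dimensional.

We work in this space directly, and take from physics only the contraction.
Given a kernel, we multiply it by a harmonic and by a block of the inverse Clebsch-Gordan matrix, and average over $X$.
This recovers the parameters of every assembled kernel, and no nonzero kernel has all these averages equal to zero.
A linear map with an injective left inverse is an isomorphism, so the theorem follows.
The contributions of this paper are:
\begin{itemize}
\item A \emph{short proof of the Wigner-Eckart theorem for steerable kernels} in its full generality, with an \emph{explicit inverse} of the parameterization (Theorem~\ref{thm:main}). All sums in the proof are finite.
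\item A \emph{finite-dimensional construction of the harmonics}, for $\R$ and $\C$ at once, which makes the result independent of the Peter-Weyl theorem (Proposition~\ref{pro:exist}).
\item A formula that reads off the \emph{learnable parameters from one value} of the kernel (Corollary~\ref{cor:basis}).
\end{itemize}
Beyond linear algebra and elementary topology, we quote only the existence of Haar measure: every compact Hausdorff group carries a left-invariant Borel probability measure.

\paragraph{Outline}
Section~\ref{sec:kernels} collects the elementary properties of steerable kernels, and Section~\ref{sec:blocks} introduces the three ingredients of the theorem.
The theorem and its proof are in Section~\ref{sec:main}.
Section~\ref{sec:related} compares the argument with earlier ones, and Section~\ref{sec:example} works through an example.
Appendix~\ref{app:operators} deduces the operator version of the theorem.

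\section{Symmetry-constrained Kernels and their Averages}\label{sec:kernels}

We begin with the constraint itself and with the fact that drives the proof: the average of a steerable kernel is an intertwiner.

\paragraph{The Setting}
Let $\K$ be $\R$ or $\C$ and let $G$ be a compact Hausdorff group.
Let $X$ be a \emph{homogeneous space}, i.e., a nonempty Hausdorff space with a continuous transitive action of $G$.
It carries an invariant probability measure $dx$, the image of Haar measure under an orbit map $g\mapsto gx_0$.
We abbreviate $\int_X F(x)\,dx$ by $\int F$.

Representations are continuous, finite-dimensional and unitary, which means orthogonal if $\K=\R$.
We write $\rho_V$ for the action on $V$, $A^*$ for the adjoint of a linear map $A$, and $\|A\|^2=\tr(AA^*)$.
An \emph{intertwiner} is a linear map that commutes with the actions.
Orthogonal complements of invariant subspaces are invariant, so every representation is a finite direct sum of irreducible ones (\emph{irreps}).

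\paragraph{The Steerability Constraint}
We allow arbitrary representations in the definition, so that kernels can be multiplied freely.

\begin{dfn}[Steerable Kernel]
Let $U$ and $V$ be representations. A function $K:X\to\Hom_\K(U,V)$ is \emph{steerable} if
\begin{equation}\label{eq:steer}
K(gx)=\rho_V(g)\,K(x)\,\rho_U(g)^{-1}\qquad\text{for all } g\in G,\ x\in X .
\end{equation}
These functions form the vector space $\Hom_G(X,\Hom_\K(U,V))$.
\end{dfn}

By Eq.~\eqref{eq:steer}, \emph{pointwise products and adjoints of steerable kernels are steerable}, and \emph{the constant steerable kernels are the intertwiners}.
For the trivial representation $U=\K$, a steerable kernel is a map $f:X\to V$ with $f(gx)=\rho_V(g)f(x)$.

\begin{lem}[Values and Averages]\label{lem:basic}
Let $K:X\to\Hom_\K(U,V)$ be steerable.
\begin{enumerate}
\item[(a)] The norm $\|K(x)\|$ does not depend on $x$. Hence $K=0$ as soon as $K$ vanishes at one point, and the space of such kernels has dimension at most $\dim U\cdot\dim V$.
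\item[(b)] $K$ is continuous, and $\int K$ is an intertwiner $U\to V$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) The action is transitive, and the unitary factors in Eq.~\eqref{eq:steer} preserve the norm. Evaluation at any point is therefore injective.

(b) The orbit map $G\to X$ is a continuous surjection from a compact space to a Hausdorff space, hence a quotient map.
Its composition with $K$ is continuous by Eq.~\eqref{eq:steer}, so $K$ is continuous.
Since the measure is invariant,
$\rho_V(g)\big(\int K\big)\rho_U(g)^{-1}=\int_X K(gx)\,dx=\int K$.
\end{proof}

\section{Building Blocks of the Parameterization}\label{sec:blocks}

This section introduces endomorphisms, harmonics and Clebsch-Gordan coefficients, each in the matrix form in which we will use it.
Let $\widehat G$ be the set of isomorphism classes of irreps.\footnote{Compact groups have no infinite-dimensional unitary irreps, so this is the index set used by \citet{LW}.}
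For $j\in\widehat G$ we fix a representative $\rho_j$ on $V_j=\K^{d_j}$, and we denote the standard basis vectors by $e_m$.

\paragraph{Endomorphisms}
An \emph{endomorphism} of $V_j$ is an intertwiner $V_j\to V_j$.
The endomorphisms form a vector space $\End_{G,\K}(V_j)$, which contains the identity.
Over $\R$ it can have dimension greater than one, but the following form of Schur's lemma holds over both fields.

\begin{lem}[Schur's Lemma]\label{lem:schur}
A self-adjoint endomorphism of $V_j$ is a real multiple of the identity.
For $k\neq j$, every intertwiner $V_k\to V_j$ is zero.
\end{lem}

\begin{proof}
A self-adjoint endomorphism has a real eigenvalue. Its eigenspace is invariant and thus equals $V_j$.
If $T:V_k\to V_j$ is a nonzero intertwiner, it follows that $T^*T=a\ID$ with $a>0$.
Then $T/\sqrt a$ is an isometric intertwiner, and it is onto because its image is invariant. Hence $k=j$.
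\end{proof}

\paragraph{Harmonic Basis Functions}
Harmonics are functions $Y_{ji}^m:X\to\K$, indexed by $j\in\widehat G$, $1\le i\le m_j$ and $1\le m\le d_j$, for certain integers $m_j\ge0$.
We collect their complex conjugates in column vectors
\[
y_{ji}(x)\coloneqq\sum\nolimits_{m=1}^{d_j}\overline{Y_{ji}^m(x)}\;e_m\ \in\ V_j .
\]

\begin{dfn}[Harmonic System]\label{dfn:harmonic}
The functions $Y_{ji}^m$ form a \emph{harmonic system} if
\begin{enumerate}
\item[(H1)] each $y_{ji}:X\to V_j$ is steerable;
\item[(H2)] $\int y_{ji}\,y_{j'i'}^*$ is the identity if $(j,i)=(j',i')$, and zero otherwise;
\item[(H3)] a steerable kernel $K$ with $\int Y_{ji}^m K=0$ for all $j,i,m$ is zero.
\end{enumerate}
\end{dfn}

\citet{LW} state their theorem for a \emph{Peter-Weyl basis}.
By this we mean an orthonormal basis $\{Y_{ji}^m\}$ of $L^2_\K(X)$ with
$Y_{ji}^m(g^{-1}x)=\sum_{m'}\rho_j(g)_{m'm}Y_{ji}^{m'}(x)$, as in their Theorem~3.4.
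\emph{Every Peter-Weyl basis is a harmonic system.}
Indeed, the conjugate of the transformation law reads $y_{ji}(g^{-1}x)=\rho_j(g)^*y_{ji}(x)$, which is (H1), and orthonormality is (H2).
For $K$ as in (H3), the conjugate of each entry of $K$ is orthogonal to the whole basis.
So $K$ vanishes almost everywhere, and then everywhere by Lemma~\ref{lem:basic}(a).

A reader who takes such a basis as given can skip the next proposition.
It shows that no deep theorem is concealed in Definition~\ref{dfn:harmonic}.

\begin{pro}[Existence of Harmonics]\label{pro:exist}
There is a harmonic system with $m_j\le d_j$ for all $j$.
\end{pro}

\begin{proof}
Fix $j$ and consider lists of steerable maps $y_{ji}:X\to V_j$ with $\int y_{ji}y_{ji'}^*=\delta_{ii'}\ID$.
Such a list is linearly independent, so it has at most $d_j$ members by Lemma~\ref{lem:basic}(a).
Choose a longest list, possibly empty, for each $j$.
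For $j\ne j'$, the intertwiner $\int y_{ji}y_{j'i'}^*$ is zero by Schur's lemma. Thus (H1) and (H2) hold.

Suppose that a kernel $K\ne0$ with values in $\Hom_\K(U,V)$ violates (H3).
Decompose $\Hom_\K(U,V)$ into irreps under the unitary action $A\mapsto\rho_V(g)A\rho_U(g)^{-1}$.
Some component of $K$ is then a nonzero steerable map $f:X\to V_j$.
Its entries are linear combinations of those of $K$, so $\int f y_{ji}^*=0$ for all $i$.
The self-adjoint endomorphism $\int ff^*$ has trace $\|f(x)\|^2>0$, so it equals $a\ID$ with $a>0$.
Appending $f/\sqrt a$ to the $j$-th list gives a longer one, a contradiction.
\end{proof}

\paragraph{Clebsch-Gordan Coefficients}
Fix $l\in\widehat G$. For each $j$, let $G$ act on $V_j\otimes V_l$ by $\rho_j\otimes\rho_l$, and choose an invertible intertwiner
\[
\CG_{jl}:\ V_j\otimes V_l\ \to\ \bigoplus\nolimits_{k\in\widehat G}\bigoplus\nolimits_{s=1}^{[k(jl)]}V_k .
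\]
Here $[k(jl)]$ counts the copies of $V_k$ in this finite sum. We do not require $\CG_{jl}$ to be unitary.
Let $P_j^{ks}:V_j\otimes V_l\to V_k$ be the block rows of $\CG_{jl}$, and let $Q_j^{ks}:V_k\to V_j\otimes V_l$ be the block columns of its inverse.
They are intertwiners, and
\begin{equation}\label{eq:cg}
P_j^{ks}Q_j^{ks'}=\delta_{ss'}\ID,\qquad\qquad \sum\nolimits_{k,s}Q_j^{ks}P_j^{ks}=\ID .
\end{equation}
The \emph{Clebsch-Gordan coefficients} are the matrix entries
$\langle s,JM|jm;ln\rangle\coloneqq e_M^*\,P_j^{Js}(e_m\otimes e_n)$.

\section{The Wigner-Eckart Theorem and its Inversion Formula}\label{sec:main}

Fix an input irrep $V_l$, an output irrep $V_J$ and a harmonic system.
We let each harmonic act on $V_l$ through the kernel
\[
Z_{ji}(x):V_l\to V_j\otimes V_l,\qquad v\mapsto y_{ji}(x)\otimes v .
\]
It is steerable by (H1), and its adjoint sends $e_m\otimes v$ to $Y_{ji}^m(x)\,v$.
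Since $Z_{ji}Z_{j'i'}^*=y_{ji}y_{j'i'}^*\otimes\ID$, property (H2) gives
\begin{equation}\label{eq:Z}
\int Z_{ji}Z_{j'i'}^*=\delta_{jj'}\,\delta_{ii'}\ID .
\end{equation}
As in \citet{LW}, we write matrix entries in bra-ket notation and set $\langle i,jm|x\rangle\coloneqq\overline{Y_{ji}^m(x)}$.
The following statement is their Theorem~4.1, together with a formula for the inverse.

\begin{theorem}[Wigner-Eckart Theorem for Steerable Kernels]\label{thm:main}
Only finitely many triples $(j,i,s)$ satisfy $1\le i\le m_j$ and $1\le s\le[J(jl)]$. The linear map
\begin{gather*}
\GKer:\ \bigoplus_{j\in\widehat G}\bigoplus_{i=1}^{m_j}\bigoplus_{s=1}^{[J(jl)]}\End_{G,\K}(V_J)\ \to\ \Hom_G(X,\Hom_\K(V_l,V_J)),\\
\GKer(c)\coloneqq\sum\nolimits_{j,i,s}c_{jis}\,P_j^{Js}Z_{ji},
\end{gather*}
is an isomorphism. Its inverse $\Red$, which returns the reduced matrix elements, is given by
\begin{equation}\label{eq:red}
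\Red(K)_{jis}\coloneqq\Big(\int K Z_{ji}^*\Big)\,Q_j^{Js}.
\end{equation}
At every $x\in X$, the kernel $K=\GKer(c)$ has the entries
\begin{equation}\label{eq:entries}
\langle JM|K(x)|ln\rangle=\sum_{j\in\widehat G}\sum_{i=1}^{m_j}\sum_{s=1}^{[J(jl)]}\sum_{m=1}^{d_j}\sum_{M'=1}^{d_J}
\langle JM|c_{jis}|JM'\rangle\,\langle s,JM'|jm;ln\rangle\,\langle i,jm|x\rangle .
\end{equation}
\end{theorem}

\begin{proof}
An element $c$ of the direct sum has finitely many nonzero components.
So $\GKer(c)$ is a finite sum of products of steerable kernels and is itself steerable.
Eq.~\eqref{eq:entries} is this matrix product written out.

\emph{Step 1: $\Red\circ\GKer=\ID$.}
Let $K=\GKer(c)$. By Eq.~\eqref{eq:Z}, $\int KZ_{ji}^*=\sum_{s'}c_{jis'}P_j^{Js'}$.
Multiplying by $Q_j^{Js}$ and using Eq.~\eqref{eq:cg} gives $\Red(K)_{jis}=c_{jis}$.

In particular, $\GKer$ is injective.
Its target is finite-dimensional by Lemma~\ref{lem:basic}(a), so there are only finitely many triples.
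For every steerable $K$, each $\Red(K)_{jis}$ is an endomorphism by Lemma~\ref{lem:basic}(b).
Thus $\Red$ takes values in the domain of $\GKer$.

\emph{Step 2: $\Red$ is injective.}
Let $\Red(K)=0$ and put $T_{ji}\coloneqq\int KZ_{ji}^*$.
By Lemma~\ref{lem:basic}(b), each $T_{ji}Q_j^{ks}$ is an intertwiner $V_k\to V_J$.
It is zero for $k=J$ by assumption, and for $k\ne J$ by Schur's lemma.
Eq.~\eqref{eq:cg} now gives
\[
T_{ji}=\sum\nolimits_{k,s}T_{ji}Q_j^{ks}P_j^{ks}=0 .
\]
Since $T_{ji}(e_m\otimes v)=\big(\int Y_{ji}^mK\big)v$, property (H3) yields $K=0$.

For any steerable $K$, Step~1 shows that $\Red$ annihilates $K-\GKer(\Red(K))$.
By Step~2, $K=\GKer(\Red(K))$.
\end{proof}

Choosing a basis of endomorphisms turns the theorem into a parameterization.
Part (a) below is Corollary~4.2 of \citet{LW}. Part (b) removes the integral from the inversion formula.

\begin{cor}[Basis Kernels]\label{cor:basis}
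Let $c_1,\dots,c_{E_J}$ be a basis of $\End_{G,\K}(V_J)$.
\begin{enumerate}
\item[(a)] The kernels $K_{jisr}\coloneqq c_rP_j^{Js}Z_{ji}$ form a basis of $\Hom_G(X,\Hom_\K(V_l,V_J))$. Their number is $E_J\sum_j m_j[J(jl)]\le d_ld_J$.
\item[(b)] Suppose that the $\CG_{jl}$ are unitary and that $\tr(c_rc_{r'}^*)=\delta_{rr'}$. Then the matrices $K_{jisr}(x)$ are orthonormal at each $x\in X$. The parameters of $K=\sum\lambda_{jisr}K_{jisr}$ are therefore
\[
\lambda_{jisr}=\tr\big(K(x)\,K_{jisr}(x)^*\big)\qquad\text{for any }x\in X .
\]
\end{enumerate}
\end{cor}

\begin{proof}
(a) These kernels are the image of a basis under $\GKer$, and the bound is Lemma~\ref{lem:basic}(a).

(b) The kernel $K_{jisr}K_{j'i's'r'}^*$ is steerable from $V_J$ to $V_J$.
Its trace is therefore constant and equals the trace of its average.
Since now $Q_j^{ks}=(P_j^{ks})^*$, Eqs.~\eqref{eq:cg} and~\eqref{eq:Z} show that this average is $\delta_{jj'}\delta_{ii'}\delta_{ss'}\,c_rc_{r'}^*$.
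\end{proof}

\begin{rem}[The Role of the Peter-Weyl Theorem]
For trivial $V_l$, Theorem~\ref{thm:main} says that every steerable map $X\to V_J$ has the form $\sum_i c_i\,y_{Ji}$ with endomorphisms $c_i$.
All harmonic systems therefore span the same space of functions.
What the Peter-Weyl theorem adds is that this space is dense in $L^2_\K(X)$, so that every harmonic system is in fact a Peter-Weyl basis.
Density is a statement about all square-integrable functions, whereas (H3) concerns only steerable ones.
This is why Proposition~\ref{pro:exist} is elementary.
\end{rem}

\section{Related Work}\label{sec:related}

Kernels built from harmonics were first derived for particular groups.
\citet{worrall} treated $\SO(2)$, and \citet{thomas} and \citet{weiler3d} treated $\SO(3)$.
\citet{weilercesa} solved the constraint for planar rotation and reflection groups by comparing Fourier coefficients, and \citet[Appendix~H]{howell} use harmonic expansions for a related constraint on homogeneous spaces.
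The matrices $T_{ji}$ in our proof are such Fourier coefficients.
We never expand a kernel in a Fourier series, however, and so no question of convergence arises.

The general theorem is due to \citet{LW}, who adapt the proof of \citet{agrawala} for representation operators.
Their argument has four components that ours does without:
\begin{enumerate}
\item the Peter-Weyl theorem for homogeneous spaces over $\R$ and $\C$ (their Theorem~B.22);
\item the correspondence between kernels and operators on $L^2_\K(X)$, obtained from nets of approximate Dirac deltas (their Theorem~C.7), which they identify as the main technical step;
\item the restriction of operators to a dense subspace, followed by a hom-tensor adjunction with its continuity checks (their Section~D.2);
\item a separate proof that only finitely many harmonics contribute (their Remark~D.18).
\end{enumerate}
We also obtain Eq.~\eqref{eq:entries} by definition, without tracing it through a chain of isomorphisms.
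The continuity of steerable kernels and the real form of Schur's lemma are common to both arguments.
We have proved them in the standard way, as they do.

\citet{cesa} extend the theorem to non-transitive actions, which we do not treat, in terms of a steerable basis of $L^2(X)$.
The rederivation of their result by \citet[Section~2.2]{veefkind} is the earlier argument closest to ours, since it also combines averaging with Schur's lemma.
Working over $\R$, they expand an unconstrained kernel in a steerable basis and average it over $G$.
They evaluate this projection using two Clebsch-Gordan decompositions and Fourier analysis on $G$.
We average only kernels that are already steerable.
The result is then an intertwiner at once, and neither the expansion nor the evaluation is needed.

A different description starts from the value of a kernel at one point $x$, which can be any intertwiner for the stabilizer of $x$.
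This form of Frobenius reciprocity appears in \citet{cohen}, and \citet{garbarz} uses it to construct kernel bases without Clebsch-Gordan coefficients.
Lemma~\ref{lem:basic}(a) is the injectivity half of it.
That route gives a different basis, and does not by itself show that the kernels $K_{jisr}$ form one.
Corollary~\ref{cor:basis}(b) converts such a solution into Wigner-Eckart parameters.

Our tools are all classical.
Producing intertwiners by averaging is the usual proof of Schur's orthogonality relations, and it is well known that functions whose translates span a finite-dimensional space can be decomposed without any density theorem \citep[Chapters~II and~III]{broecker}.
For $\SO(3)$, the rows of $P_j^{Js}Z_{ji}$ are, up to conjugation, the vector and tensor spherical harmonics of physics.
Recovering a reduced matrix element by contraction is also standard there \citep{edmonds}.
What we contribute is the observation that these tools alone prove the whole theorem.

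\section{An Example Application}\label{sec:example}

We illustrate the inversion formula in a case with nontrivial endomorphisms.
Let $\K=\R$, $G=\SO(2)$ and $X=\R/2\pi\Z$.
The irreps are the trivial one $V_0=\R$ and, for $j\ge1$, the real plane $V_j=\C$, on which the angle $\phi$ acts by $e^{\mathrm ij\phi}$.
Each irrep has one harmonic, namely $y_0=1$ and $y_j(x)=\sqrt2\,e^{\mathrm ijx}$.

Take $l=J=1$. The endomorphisms of $V_1$ are the multiplications by complex numbers.
The irrep $V_1$ occurs in $V_j\otimes V_1$ for $j=0$ and $j=2$ only, once in each case.
The corresponding blocks of orthogonal Clebsch-Gordan matrices are $P_0(a\otimes v)=av$ and $P_2(u\otimes v)=u\bar v/\sqrt2$.
By Theorem~\ref{thm:main}, the steerable kernels are
\[
K(x)v=c_0\,v+c_2\,S(x)v,\qquad S(x)v\coloneqq e^{2\mathrm ix}\,\bar v,\qquad c_0,c_2\in\C .
\]
This is the four-dimensional space found by \citet{weilercesa}.
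The reflection $S(x)$ is self-adjoint, so Eq.~\eqref{eq:red} reads $c_0=\int K$ and $c_2=\int KS$.

For instance, let $K(x)$ be the orthogonal projection onto the line $\R e^{\mathrm ix}$.
Then $KS=K$ and $\int K=\frac12\ID$.
Hence $c_0=c_2=\frac12$, and we recover the familiar identity $K=\frac12(\ID+S)$.

\section{Conclusions and Future Work}\label{sec:conclusion}

The Wigner-Eckart theorem for steerable kernels rests on three elementary facts: a kernel is determined by one value, its average is an intertwiner, and inequivalent irreps admit no nonzero intertwiner.
They suffice to verify an explicit inverse of the parameterization, and also to construct the harmonics.

Compactness entered only through the averaging of kernels.
Every average in the proofs of Proposition~\ref{pro:exist} and Theorem~\ref{thm:main} consists of entries of some $\int F$ with $F$ steerable, and $\int F$ is the orthogonal projection of a single value $F(x)$ onto the intertwiners.
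It would be interesting to see how far such projections carry the inversion formula for non-compact groups and non-unitary representations, for example for the Lorentz-steerable kernels of \citet{garbarz}.

\appendix

\section{From Steerable Kernels to Kernel Operators}\label{app:operators}

\citet[Theorem~D.13]{LW} also give a version of their theorem for \emph{kernel operators}.
These are the continuous linear maps $\mathcal K:L^2_\K(X)\to\Hom_\K(V_l,V_J)$ that satisfy
$\mathcal K\big(\varphi(g^{-1}\,\cdot\,)\big)=\rho_J(g)\,\mathcal K(\varphi)\,\rho_l(g)^{-1}$.
Our proof did not use this version, and we can now deduce it without Dirac deltas.
As it concerns all of $L^2_\K(X)$, we assume here, as they do, that the harmonics form a Peter-Weyl basis.

\begin{cor}[Wigner-Eckart Theorem for Kernel Operators]
For a steerable kernel $K$, set $\widehat K(\varphi)\coloneqq\int\varphi K$.
Then $K\mapsto\widehat K$ is an isomorphism from $\Hom_G(X,\Hom_\K(V_l,V_J))$ onto the space of kernel operators.
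Consequently, each kernel operator has the form
\[
\mathcal K(\varphi)\,v=\sum\nolimits_{j,i,s,m}\Big(\int\overline{Y_{ji}^m}\,\varphi\Big)\,c_{jis}\,P_j^{Js}(e_m\otimes v)
\]
for a unique tuple of endomorphisms $c_{jis}$.
\end{cor}

\begin{proof}
The map $\widehat K$ is continuous because $K$ is bounded, and equivariant because the measure is invariant.
By (H3), $\widehat K=0$ implies $K=0$.

Given a kernel operator $\mathcal K$, define $T_{ji}(e_m\otimes v)\coloneqq\mathcal K(Y_{ji}^m)\,v$.
By the transformation laws of $Y_{ji}^m$ and $\mathcal K$, this is an intertwiner $V_j\otimes V_l\to V_J$.
Let $K\coloneqq\GKer(c)$ with $c_{jis}\coloneqq T_{ji}Q_j^{Js}$.
Then Eq.~\eqref{eq:Z}, Schur's lemma and Eq.~\eqref{eq:cg} give, in this order,
\[
\int KZ_{ji}^*=\sum\nolimits_sT_{ji}Q_j^{Js}P_j^{Js}=\sum\nolimits_{k,s}T_{ji}Q_j^{ks}P_j^{ks}=T_{ji}.
\]
So $\widehat K$ and $\mathcal K$ agree on every $Y_{ji}^m$, and hence on $L^2_\K(X)$ by continuity.
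Inserting $K=\GKer(c)$ into $\int\varphi K$ gives the stated formula, and $c$ is unique by Theorem~\ref{thm:main}.
\end{proof}

\end{document}
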